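\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{define}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathcal M}
\newcommand{\I}{\mathcal I}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\se}{\mathsf e}

\title{The Limits of Tensor Collapse for Estimating Hypergraphons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The algorithm of Balasubramanian (2021) for estimating a Simple Lipschitz Hypergraphon clusters the vertices using only the matrix obtained by collapsing the adjacency tensor. We show that no method of this type is consistent anywhere in the regime covered by that paper's theory. For each order $m\ge3$, one smooth hypergraphon defeats all such methods, whatever their running time and even with exponentially many restarts. No fixed block model can serve as an example in this regime. We also determine exactly when collapsing works. At sparsity $\rho=n^{-\gamma}$, consistent estimation is possible if and only if $m-2+(m-3)/(\binom m2-2)<\gamma<m-1$.
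\end{abstract}

\section{Introduction}

Suppose that $n$ items interact in groups of size $m\geq 3$, so that the data form an $m$-uniform hypergraph with adjacency tensor $A$. Balasubramanian (2021) models such data by giving each item a random latent position $X_i\in[0,1]$ and including a hyperedge $e$ with probability $\rho f(X_e)$, where $f$ is Lipschitz. The main theorem there bounds the relative squared error of a block least squares estimator by a multiple of
\begin{equation}\label{eq:source}
(\rho n^m)^{-\frac2{m+2}}+\frac{\log n}{\rho n^{m-1}},\qquad\text{provided that }\rho\ge(\log n)^2n^{-\frac2{m+1}}.
\end{equation}
That estimator minimizes over all partitions, so the paper also proposes a practical algorithm. It sums $A$ down to a matrix and clusters the vertices with this matrix. It returns to the tensor only to compute block averages and to select the best restart. The analysis of the algorithm is left open. We ask how far a guarantee for this algorithm, or any other of its type, could go.

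Collapsing is a standard device in hypergraph clustering (Ghoshdastidar and Dukkipati, 2017; Kim et al., 2018; Gaudio and Joshi, 2023). Ke et al.\ (2019) observed that it can annihilate population eigenvalues. This obstructs the usual spectral analysis, but it is not a lower bound for all estimators. The closest information-theoretic results are those of Bresler et al.\ (2024, 2025). They show that an Erd\H{o}s--R\'enyi hypergraph can be reconstructed from its collapse when the average degree is polynomially below $n^{(m-1)/(m+1)}$, and not when it is polynomially above. See also Morgan and Guo (2026). Estimating hyperedge probabilities is an easier task, and we will see that it has a different threshold. For estimators that use the whole tensor, see Lee and Wang (2021, 2023).

It is tempting to think that any $f$ with constant two-dimensional marginals is a counterexample. This is false when the latent positions are random. For $m=3$, the $(i,j)$ entry of the collapse has mean $\rho\sum_kf(X_i,X_j,X_k)$. The sampling fluctuation of this sum has order $\rho\sqrt n$, and it acts as a randomly weighted sum of the slices of $f$. The noise has order $\sqrt{\rho n}$, so a row of the matrix reveals this fluctuation once $n\rho\to\infty$. We prove that the communities of \emph{every} block model can then be recovered from the collapse.

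In this work we show that Lipschitz hypergraphons behave differently. We construct a smooth $f$ in which each of many vertices carries a sign and a continuous coordinate. The trace that the sign leaves in the collapse is cancelled by a tiny shift of the coordinate. To prove that nothing else gives the sign away, we establish an information inequality for the exact law of the collapsed matrix. Brennan et al.\ (2020) compare related intersection matrices with independent Poisson entries in total variation. Such a comparison is unavailable here, if only because all row sums are divisible by $m-1$. Our inequality also covers sparse hypergraphs, and we show that the resulting range of failure is optimal.

\subsection{Notations}
Fix $m\ge3$ and put $K=\binom m2$. Let $\mathcal E$ be the set of $m$-subsets $e$ of $[n]$, and $\mathcal P$ the set of pairs $p$. We identify symmetric tensors with vectors in $\mathbb R^{\mathcal E}$. The Euclidean norm is $\|\cdot\|$, and $h\theta$ is the entrywise product. Constants $c,C$ do not depend on $n$ or $\rho$, and $n$ is always sufficiently large.

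\begin{define}[Collapse]
For $h\in\mathbb R^{\mathcal E}$ and an $r$-set $T\subset[n]$, let $(\M_rh)_T=\sum_{e\supset T}h_e$. The collapse of $A$ is $W=\M_2A$.
\end{define}

Up to the factor $(m-2)!$, this is the \textsc{Tensorcollapse} of Balasubramanian (2021). By Cauchy--Schwarz, $\|\M_rh\|^2\le Cn^{m-r}\|h\|^2$. We also write
\[
\lambda=\rho n^{m-2},\qquad J=n^{3-m}\lambda^{2-K},\qquad \beta_m=\frac{m-3}{K-2},\qquad\gamma_m=m-2+\beta_m .
\]
Then $J\le1$ if and only if $\rho\ge n^{-\gamma_m}$. Note that $\beta_m<2/(m+1)$.

\section{Hypergraphons and Collapse-based Estimators}

\subsection{The Model and the Estimators}
The class $\mathrm{SLH}(m,L)$ consists of the symmetric functions $f:[0,1]^m\to[0,1]$ that are $L$-Lipschitz in the maximum norm. Let $0<\rho\le1$, let $X_1,\dots,X_n$ be independent and uniform on $[0,1]$, and put $\Theta_e=\rho f(X_e)$. Given $X$, the $A_e$ are independent Bernoulli variables with means $\Theta_e$. The loss is
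\[
\mathcal L(\hat\Theta)=\frac{\|\hat\Theta-\Theta\|^2}{\rho^2n^m}.
\]
The zero estimator has loss at most one.

\begin{define}[Collapse-based estimator]
Let $U$ be auxiliary randomness independent of $(X,A)$. An estimator $\hat\Theta$ is collapse-based if it has one of the following two forms.
\begin{enumerate}
\item It is a function of $(W,U)$.
\item It is $\hat\Theta_e=\hat Q_{\hat z(e)}$, where $\hat Q$ is a symmetric tensor, $k\le n/100$, and $\hat z:[n]\to[k]$ belongs to a list of at most $2^{n/100}$ assignments computed from $(W,U)$. The choice from the list and the tensor $\hat Q$ may depend arbitrarily on $A$, and even on $\Theta$.
\end{enumerate}
\end{define}

Algorithm 1 of Balasubramanian (2021), with $k=o(n)$ as in that paper's theorem, has the second form. Its label updates and both of its initializations see only $W$, and its restarts form the list.

\subsection{A Hard Hypergraphon}
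Fix $C^\infty$ functions $\varphi,u,\psi,\chi:[0,1]\to[-1,1]$ with the following properties.
\begin{itemize}
\item $\varphi$ and $u$ vanish outside $(0,\frac12)$. There are intervals $I_+,I_-$ of length $\frac16$ such that $\varphi=\pm1$ on $I_\pm$, and $u$ maps each of them affinely onto $[0,1]$.
\item $\psi\ne0$ vanishes outside $(\frac12,\frac34)$, and $\int\psi=0$.
\item $\chi\ne0$ is nonnegative and vanishes outside $(\frac34,1)$.
\end{itemize}
Define
\[
f_\epsilon(x)=\frac18+\epsilon\sum_a\varphi(x_a)\prod_{b\ne a}\psi(x_b)+\epsilon\sum_{a\ne b}u(x_a)\psi(x_b)\prod_{l\ne a,b}\chi(x_l).
\]
At any point, at most one term of the two sums is nonzero. For small $\epsilon$ we have $f_\epsilon\in\mathrm{SLH}(m,L)$.

\section{Main Results}\label{sec:main}

\begin{thm}[Main Result]\label{thm:main}
Fix $m\ge3$, $L>0$ and $0<\beta<2/(m+1)$. There are $c_1,c_2>0$ such that the following holds for all large $n$. If $\lambda\ge n^{-\beta}$ and $0<\epsilon\le c_1(1+J)^{-1/2}$, then $f_\epsilon\in\mathrm{SLH}(m,L)$, and every collapse-based estimator satisfies
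\[
\E_{f_\epsilon}\,\mathcal L(\hat\Theta)\ge c_2\epsilon^2 .
\]
In particular, there is one $C^\infty$ hypergraphon in $\mathrm{SLH}(m,L)$ at which the risk of all collapse-based estimators is bounded away from zero, uniformly over $n^{-\gamma_m}\le\rho\le1$.
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We reveal everything except a linear number of signs, and show that $W$ says little about each of them. Let $\mu_\theta$ be the law of $W$ when the $A_e$ are independent with means $\theta_e$, and let $\partial_h\mu_\theta$ be its derivative in the direction $h$. The following lemma is our main tool.

\begin{lemma}[Information Inequality]\label{lem:info}
Let $\lambda\ge n^{-\beta}$ with $0<\beta<2/(m+1)$, and let $\theta\in[\rho/16,\rho/4]^{\mathcal E}$. For every $h\in\mathbb R^{\mathcal E}$ we have $\|\partial_h\mu_\theta\|_1^2\le C\,\I(h)$, where $C=C(m,\beta)$ and
\[
\I(h)=\frac{\|\M_2h\|^2}\lambda+\frac{\|\M_2(h\theta)\|^2}{\lambda^2}+\sum_{r=3}^m\Big(\lambda^{-2}+\lambda^{-\binom r2}\Big)\|\M_rh\|^2+\frac{\|h\|^2}{n^{m-1}} .
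\]
\end{lemma}

Call a vertex $i$ \emph{active} if $X_i\in I_+\cup I_-$. For an active vertex, $\sigma_i=\varphi(X_i)$ and $u_i=u(X_i)$ are independent and uniform on $\{\pm1\}$ and $[0,1]$. Write $\psi_j=\psi(X_j)$ and $\chi_j=\chi(X_j)$. For an $(m-1)$-set $T$, put
\[
g_1(T)=\prod_{j\in T}\psi_j,\qquad g_0(T)=\sum_{j\in T}\psi_j\prod_{l\in T\setminus j}\chi_l .
\]
These two functions have disjoint supports. Let $\se_k$ be the $k$th elementary symmetric polynomial, and set
\[
\eta=\frac{\se_{m-2}(\psi_1,\dots,\psi_n)}{\se_{m-2}(\chi_1,\dots,\chi_n)},\qquad g=g_1-\eta g_0,\qquad v_i=u_i+\eta\sigma_i,
\]
with $\eta=0$ if the denominator vanishes. For active $i\notin T$,
\begin{equation}\label{eq:link}
\Theta_{T\cup i}=\rho\big[\tfrac18+\epsilon v_ig_0(T)+\epsilon\sigma_ig(T)\big].
\end{equation}
Group the active vertices into consecutive couples $(i,i')$. Call a couple \emph{free} if $\sigma_i=-\sigma_{i'}$ and $v_i,v_{i'}\in[|\eta|,1-|\eta|]$. Let $\mathcal F$ reveal which couples are free, the values $v$ of their vertices, and the positions of all other vertices. Let $B$ be the number of free couples, and let $s_b$ be the sign of the first vertex of the $b$th one. The density of $v_i$ on $[|\eta|,1-|\eta|]$ does not depend on $\sigma_i$. Hence, given $\mathcal F$, the vector $s$ is uniform on $\{\pm1\}^B$, and it determines $\Theta$.

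\begin{lemma}[Flipping a Couple]\label{lem:flip}
There is an event in $\mathcal F$ of probability at least $1/2$ on which $B\ge n/13$, $\|g_1\|^2\ge cn^{m-1}$, and the following holds for $\epsilon\le1/32$. Changing any one coordinate of any $s$ changes the conditional law of $W$ by at most $C\epsilon\sqrt{1+J}$ in total variation.
\end{lemma}

Condition on $\mathcal F$ within this event, and choose $c_1$ so that the bound in the lemma is at most $1/10$. We measure entropy in bits. The binary entropy satisfies $H_2(x)\ge2\min(x,1-x)$, so
\[
H(s\mid W,U)\ge\sum_bH(s_b\mid s_{-b},W)\ge0.9B.
\]
If $i$ is the first vertex of the $b$th free couple, let $\hat s_b$ be the sign of $\sum_T(\hat\Theta_{T\cup i}-\rho/8)g_1(T)$, with ties broken as $+1$. For an estimator of the second form, $\hat s_b$ depends on $i$ only through $\hat z(i)$. For either form, $\hat s$ therefore lies in a list of size at most $2^{n/50}$ determined by $(W,U)$. Let $\bar p$ be the expected fraction of $b$ with $\hat s_b\ne s_b$. Then
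\[
0.9B\le H(\hat s\mid W,U)+H(s\mid\hat s)\le n/50+BH_2(\bar p).
\]
This gives $H_2(\bar p)\ge0.64$, and so $\bar p\ge1/10$.

By \eqref{eq:link}, $\sum_T(\Theta_{T\cup i}-\rho/8)g_1(T)=\rho\epsilon s_b\|g_1\|^2$. By Cauchy--Schwarz, a wrong $\hat s_b$ forces a squared error of at least $\rho^2\epsilon^2\|g_1\|^2$ on the entries $T\cup i$ with $g_1(T)\ne0$. These sets of entries are disjoint for different $b$. The conditional risk is thus at least $c\epsilon^2$, which proves the bound. For the last assertion, take $\beta\in(\beta_m,2/(m+1))$ and $\epsilon=c_1/2$. The two lemmas are proved in Appendix~\ref{sec:proofs}.
\end{proof}

\begin{remark}
Since $\gamma_m\ge1$, the theorem covers the whole range of $\rho$ in \eqref{eq:source}. The least squares estimator converges at a polynomial rate there. A collapse-based estimator improves on the zero estimator by at most a constant factor, even if it knows $f_\epsilon$.
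\end{remark}

The exponent $\gamma_m$ cannot be improved.

\begin{thm}[Exact Range of Consistency]\label{thm:range}
Let $\rho=n^{-\gamma}$ with $\gamma\ge0$ fixed. There are collapse-based estimators with $\sup_{f\in\mathrm{SLH}(m,L)}\E_f\mathcal L(\hat\Theta)\to0$ if and only if
\[
\gamma_m<\gamma<m-1 .
\]
In this range the estimator can be taken to be a function of $W$ alone.
\end{thm}

\begin{remark}
For $m=3,4,5$, collapsing stops working at average degree $n$, $n^{3/4}$, $n^{3/4}$. Reconstruction of the hyperedges already stops at $n^{1/2}$, $n^{3/5}$, $n^{2/3}$. Between these thresholds, a vertex lies in about $n\lambda$ hyperedges and about $n^{m-1}\lambda^K$ accidental cliques of $W$. The quantity $J=(n\lambda)^2/(n^{m-1}\lambda^K)$ is the corresponding signal-to-noise ratio.
\end{remark}

Finally, the failure on dense hypergraphs cannot be seen in any fixed block model.

\begin{prop}[Block Models]\label{prop:block}
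Let the labels $z(i)\in[k]$ be independent with fixed positive probabilities. Let $\Theta_e=\rho Q_{z(e)}$, where $Q$ is a fixed symmetric tensor with entries in $[0,1]$ and $k$ distinct slices. If $n\rho\to\infty$, some function of $W$ recovers all but $o_P(n)$ labels, up to a permutation of $[k]$.
\end{prop}

\section{Discussion}
We have determined the sparsity exponents at which Lipschitz hypergraphons can be estimated after collapsing. Several questions remain.\\

\noindent\textbf{Rates}: For $\gamma_m<\gamma<m-2+2/(m+1)$, Theorem~\ref{thm:main} bounds the minimax risk of collapse-based estimators below by $c/J$. We prove consistency in this range, but not a matching rate.\\

\noindent\textbf{Computation}: The estimator in Theorem~\ref{thm:range} uses exhaustive search. We make no claim about polynomial time.\\

\noindent\textbf{Weighted collapses}: Our example uses the fact that the collapse is unweighted. It does not rule out the randomly weighted projections that Ke et al.\ (2019) use for initialization.

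\appendix
\section{Proofs for Section~\ref{sec:main}}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:info}]
If $W$ contained independent noise on every pair, we could expand in differences along single pairs and use orthogonality. We construct substitutes for these differences, and then reduce to the orthogonality of the hyperedges.

Fix $\beta<\beta'<\beta''<2/(m+1)$. Below, $\delta>0$ depends only on $m$ and $\beta$, and it may be decreased finitely many times. An integer $q$ is fixed at the end. Constants $C$ may depend on $q$, but $\delta$ does not. For $3\le r\le m$ and $x\ge n^{-\beta''}$,
\begin{equation}\label{eq:gain}
xn^{2-r}x^{-\binom r2}=\big(nx^{(r+1)/2}\big)^{2-r}\le n^{-\delta}.
\end{equation}

\noindent\textbf{The convolution algebra.} We work in the commutative algebra $\ell^1(\mathbb Z^{\mathcal P})$ under convolution. Let $w_p$ be the point mass at the $p$th unit vector, and put
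\[
z_e=\prod_{p\subset e}w_p,\qquad y_e=z_e-1,\qquad\hat y_e=y_e(1+\theta_ey_e)^{-1}.
\]
The inverse exists and $\|\hat y_e\|_1\le4$, because $\theta_e\le1/4$. We have $\mu:=\mu_\theta=\prod_e(1+\theta_ey_e)$ and $\partial_h\mu=\sum_eh_e\hat y_e\mu$.

For distinct $e_1,\dots,e_k$, the measure $\hat y_{e_1}\cdots\hat y_{e_k}\mu$ is the image under $A\mapsto W$ of the signed density $\prod_a(A_{e_a}-\theta_{e_a})/(\theta_{e_a}(1-\theta_{e_a}))$. These densities are orthogonal for different sets of hyperedges. So, for any array $c$ supported on tuples of distinct hyperedges,
\begin{equation}\label{eq:bessel}
\Big\|\sum c(e_1,\dots,e_k)\,\hat y_{e_1}\cdots\hat y_{e_k}\mu\Big\|_1\le C_k\,\rho^{-k/2}\|c\|.
\end{equation}

We use a classical inverse of the inclusion matrix, as in the local decodability of Kuperberg et al.\ (2017). Let $p\subset V\subset[n]$ with $|V|\ge m+2$. Let $a_j^{p,V}$ be the uniform probability vector on the $m$-subsets of $V$ that meet $p$ in $j$ vertices. Counting pairs by their intersection with $p$ shows that
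\[
k^{p,V}=a_2^{p,V}-\tfrac{2(m-2)}{m-1}a_1^{p,V}+\tfrac{m-2}ma_0^{p,V}\qquad\text{satisfies}\qquad\M_2k^{p,V}=\mathbf 1_p.
\]
Write $a_j^p=a_j^{p,[n]}$ and $R_{pe}=k_e^{p,[n]}$. Since $|R_{pe}|\le Cn^{|p\cap e|-m}$, we have
\begin{equation}\label{eq:R}
\sum_e|R_{pe}|\le C,\qquad\sum_p|R_{pe}|\le Cn^{2-m},\qquad\|R^\top c\|^2\le Cn^{2-m}\|c\|^2 .
\end{equation}
Let $\bar z_p$ be the average of $z_e$ over $e\supset p$.\\

\noindent\textbf{Small elements.} Put $\kappa=1/(2q)$, and let $\Omega\subset\mathcal E$ contain each hyperedge independently with probability $\kappa$. For a number $t\le\rho/16$ to be chosen, set
\[
\nu_\Omega=\prod_{e\in\Omega}(1+ty_e),\qquad[s]=\E\|s\nu_\Omega\|_1 .
\]
Call $s$ \emph{small} if $\|s\|_1\le C$ and $[s]\le Cn^{-\delta}$. Write $a\equiv b$ if $\|(a-b)\mu\|_1\le Cn^{-\delta q}$. Both notions are preserved under multiplication by elements of bounded norm, and under linear combinations whose coefficients have bounded $\ell^1$ norm.

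A product of $q$ small elements is $\equiv0$. To see this, give each hyperedge independently the color $a\in[q]$ with probability $\kappa$ each, and the color $0$ otherwise. Let $A_e$ have mean $t$ if its color is nonzero, and mean $2\theta_e-t$ if its color is zero. This generates $\mu$. With color classes $\Omega_a$, we get
\[
\|s_1\cdots s_q\mu\|_1\le\E\prod_{a=1}^q\|s_a\nu_{\Omega_a}\|_1\le\prod_{a=1}^q[s_a].
\]
The last step is Theorem~\ref{thm:aux}(a), since $\|s\nu_\Omega\|_1$ is nonincreasing in $\Omega$.

We claim that, for a suitable $t$, the following are small, uniformly in $e$ and $p$:
\begin{equation}\label{eq:small}
\theta_ey_e,\qquad z_e-\prod_{p\subset e}\bar z_p,\qquad\sum_ea_j^p(e)y_e\quad(j=0,1).
\end{equation}
While proving this claim we use natural logarithms. We also let $A$ be generated as follows: given $\Omega$, the $A_e$ are independent with means $t\mathbf 1\{e\in\Omega\}$. Then $W$ has conditional law $\nu_\Omega$.\\

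\noindent\textbf{Proof of the claim when $\lambda\ge\sqrt n$.} We deduce near invariance from an entropy bound, in the spirit of Kaimanovich and Vershik (1983). Take $t=\rho/16$. By conditional independence, $\sum_eI(A_e;W\mid\Omega)\le H(W)\le Cn^2\log n$. By Pinsker's inequality,
\[
I(A_e;W\mid\Omega)\ge\kappa t\,\E\,\KL(z_e\nu_{\Omega\setminus e}\,\|\,\nu_{\Omega\cup e})\ge c\rho\,\E\|y_e\nu_{\Omega\setminus e}\|_1^2\ge c\rho[y_e]^2 .
\]
By symmetry, $[y_e]^2\le C\log n/\lambda$. So every $y_e$ is small, and hence so are the elements in \eqref{eq:small}.\\

\noindent\textbf{Proof of the claim when $\lambda<\sqrt n$.} Now $\rho\le n^{-1/2}$, so $\theta_ey_e$ is small. Let $N=\binom{n-2}{m-2}$, and let $\ell=\kappa tN=\E W_p$ range over $[\ell_0,\ell_1]=[n^{-\beta''},n^{-\beta'}]$. Then $t\le\rho/16$, and \eqref{eq:gain} gives $t\le Cn^{-\delta}\ell^K$.

Put $\Pi_e=\prod_{p\subset e}W_p$ and $E_e=\{\Pi_e>0\}$. Expand $\Pi_e$ by choosing a hyperedge through each $p\subset e$. Choices of distinct hyperedges contribute $(1+O(1/n))\ell^K$ to the mean. A hyperedge used for a set $F$ of pairs spanning $r\ge3$ vertices contributes a factor at most $C\ell n^{2-r}\le Cn^{-\delta}\ell^{|F|}$. Harris's inequality gives $\mathbb P(E_e)\ge(1-\exp(-\ell))^K$. Therefore
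\begin{equation}\label{eq:clique}
\mathbb P(E_e)=(1+O(n^{-\delta}))\ell^K,\qquad\E|\Pi_e-\mathbf 1_{E_e}|\le Cn^{-\delta}\ell^K .
\end{equation}

We next use an area argument of the kind familiar from coding theory (M\'easson et al., 2008). Let $P$ be the law of $(\Omega\setminus e,W)$ given $e\in\Omega$. Let $P_1$ and $P_0$ be this law given, in addition, $A_e=1$ and $A_e=0$. Translation preserves entropy, so differentiating gives
\[
\frac d{dt}H(W\mid\Omega)=\kappa\binom nm\big[\KL(P_1\|P)-\KL(P_0\|P)\big].
\]
Here $\KL(P_0\|P)\le-\log(1-t)$. Also $\KL(P_1\|P)=\Delta-\log P(E_e)$, where $\Delta=\KL(P_1\|P(\cdot\mid E_e))$, and $|P(E_e)-\mathbb P(E_e)|\le t$. Since $K\binom nm=N\binom n2$,
\[
\frac d{d\ell}H(W\mid\Omega)\ge\binom n2\Big[\frac\Delta K-\log\ell-Cn^{-\delta}\Big].
\]
The geometric law maximizes entropy for a given mean, so $H(W\mid\Omega)\le\binom n2(\ell-\ell\log\ell+\ell^2)$. Integrating from $\ell_0$ to $\ell_1$ yields
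\[
\frac1K\int_{\ell_0}^{\ell_1}\Delta\,d\ell\le\ell_1^2+\ell_0-\ell_0\log\ell_0+Cn^{-\delta}\ell_1\le Cn^{-\delta}\ell_1 .
\]
We can therefore fix $t$ with $\Delta\le Cn^{-\delta}$. By symmetry, this $t$ works for all $e$.

Let $\langle G\rangle$ be the measure with density $G$ with respect to $\nu_\Omega$. Write $\alpha\approx\alpha'$ if $\E\|\alpha-\alpha'\|_1\le Cn^{-\delta}$. Changing $\Omega$ at one hyperedge changes $\nu_\Omega$ by at most $2t$. So Pinsker's inequality and \eqref{eq:clique} give
\begin{equation}\label{eq:plant}
z_e\nu_\Omega\approx\langle\ell^{-K}\mathbf 1_{E_e}\rangle\approx\langle\ell^{-K}\Pi_e\rangle .
\end{equation}
Let $\bar z_p^\Omega=(\kappa N)^{-1}\sum_{e\supset p,\,e\in\Omega}z_e$, which has bounded norm. For distinct $e_1,\dots,e_k\in\Omega$, the image of the density $\prod_aA_{e_a}$ is $t^k\prod_az_{e_a}\nu_{\Omega\setminus\{e_1,\dots,e_k\}}$. Repeated hyperedges are negligible in $\Pi_e$, as shown above. Thus
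\begin{equation}\label{eq:bias}
\bar z_p^\Omega\nu_\Omega\approx\langle W_p/\ell\rangle,\qquad\prod_{p\subset e}\bar z_p^\Omega\,\nu_\Omega\approx\langle\ell^{-K}\Pi_e\rangle .
\end{equation}

To remove the superscript $\Omega$, note that \eqref{eq:plant} gives
\[
(\bar z_p^\Omega-\bar z_p)\nu_\Omega\approx\frac{\langle G\rangle}{\kappa N\ell^K},\qquad G=\sum_{e\supset p}(\mathbf 1\{e\in\Omega\}-\kappa)\mathbf 1_{E_e}.
\]
Given $A$, the indicators $\mathbf 1\{e\in\Omega\}$ with $A_e=0$ are independent with mean $\kappa+O(t)$. The count $S_p=\sum_{e\supset p}\mathbf 1_{E_e}$ vanishes unless $W_p>0$, which has probability at most $\ell$. Hence
\[
\E|G|\le\E\sqrt{S_p}+Ct\,\E S_p+\E W_p\le C\sqrt{N\ell^{K+1}}+CtN\ell^K+\ell .
\]
By \eqref{eq:gain} with $r=m$, this is at most $Cn^{-\delta}N\ell^K$. So \eqref{eq:bias} also holds with $\bar z_p$ in place of $\bar z_p^\Omega$. Together with \eqref{eq:plant}, this shows that the second element in \eqref{eq:small} is small.

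Now average the first relation of \eqref{eq:bias} over the pairs containing a vertex $i$. The normalized degree of $i$ has variance $O(1/(n\ell))$, so the average of $y_e$ over $e\ni i$ is small. Each of $a_0^p$ and $a_1^p$ is within $O(1/n)$ in $\ell^1$ of a mixture of such averages. This proves the claim.\\

\noindent\textbf{Pair variables.} Put $B_e=z_e^{-1}\prod_{p\subset e}\bar z_p$, so that $B_e-1$ is small. Define real powers of $B_e$ by the binomial series, keeping the terms of degree less than $q$. The laws of exponents then hold modulo $\equiv$. For each $p$ fix a set $V_p\supset p$ of size $m+2$, and define
\[
1+x_p=\bar z_p\prod_eB_e^{-k_e^{p,V_p}} .
\]
Then $\prod_{p\subset e}(1+x_p)\equiv z_eZ$, where $Z=\prod_{e'}B_{e'}^{k_{e'}}$ and $k=\mathbf 1_e-\sum_{p\subset e}k^{p,V_p}$. The vector $k$ has bounded support and bounded entries. It satisfies $\M_2k=0$, and $bk$ is integral for some positive integer $b=b(m)$.

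Since $B_{e'}=\prod_{p\subset e'}\bar z_pw_p^{-1}$, the positive and negative parts of $bk$ give the same product of the $B_{e'}$. Thus $Z^b\equiv1$. Also $Z^b-1=(Z-1)(b+s)$ with $s$ small, and $b+s$ has a bounded inverse modulo $\equiv$. Hence $Z\equiv1$.

In formal variables $\mathsf x_p$, define the polynomials
\[
Y_e=\prod_{p\subset e}(1+\mathsf x_p)-1,\qquad\hat Y_e=\sum_{k=1}^q(-\theta_e)^{k-1}Y_e^k,\qquad Q_e=\hat Y_e-\sum_{p\subset e}\mathsf x_p .
\]
We have shown that $y_e\equiv Y_e(x)$. Since $\theta_ey_e$ is small, also $\hat y_e\equiv\hat Y_e(x)$. Define elements $d_j$ and polynomials $D_j$, indexed by $j\in\mathcal P\cup\mathcal E$, by
\[
d_p=x_p-\sum_eR_{pe}\hat y_e,\quad D_p=-\sum_eR_{pe}Q_e,\qquad d_e=n^{2-m}\hat y_e,\quad D_e=n^{2-m}\hat Y_e .
\]
Because $\M_2k^{p,[n]}=\mathbf 1_p$, we have $d_j\equiv D_j(x)$ for all $j$. The coefficients of $D_j$ have bounded $\ell^1$ norm. Every $d_j$ is small. For $d_p$, this holds because \eqref{eq:small} shows that both $x_p$ and $\sum_eR_{pe}\hat y_e$ differ from $\bar z_p-1$ by a small element.\\

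\noindent\textbf{Control of the polynomials.} For $F=\sum_\alpha F_\alpha\mathsf x^\alpha$, let $\|F\|_\lambda^2=\sum_\alpha F_\alpha^2\lambda^{-|\alpha|}$. Consider a monomial of $Y_e^k$ whose pairs span an $r$-set $T$. Its degree lies between $k$ and $k\binom r2$, and is at least $2$ if $r\ge3$. Its coefficient is the same for all $e\supset T$. Hence
\[
\Big\|\sum_eh_eQ_e\Big\|_\lambda^2\le C\sum_{(k,r)\ne(1,2)}\|\M_r(h\theta^{k-1})\|^2\Big(\lambda^{-\max(k,2)}+\lambda^{-k\binom r2}\Big).
\]
The terms with $k=1$ and the term $(k,r)=(2,2)$ appear in $\I(h)$. In the other terms use $\|\M_r(h\theta^{k-1})\|^2\le Cn^{m-r}\rho^{2k-2}\|h\|^2$. If $\lambda\ge1$, each of them is at most $Cn^{1-m}\|h\|^2$. If $\lambda<1$, then $\rho n^{m-r}\lambda^{-\binom r2}\le1$ for $2\le r\le m$ by \eqref{eq:gain}. Each of them is then at most $C\rho^{-1}(\rho^2\lambda^{-K})^{k-1}\|h\|^2\le C\lambda^{-K}\|h\|^2$.

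Let $\I'(h)$ be $\I(h)$ without its first term. We obtain
\[
\Big\|\sum_eh_e\hat Y_e\Big\|_\lambda^2\le C\I(h)\le\frac{C\|h\|^2}\rho,\qquad\Big\|\sum_eh_eQ_e\Big\|_\lambda^2\le C\I'(h)\le\frac{Cn^{-\delta}\|h\|^2}\rho ,
\]
where the final bounds use $\|\M_rh\|^2\le Cn^{m-r}\|h\|^2$ and \eqref{eq:gain}. With \eqref{eq:R}, this gives
\begin{equation}\label{eq:contract}
\Big\|\sum_jc_jD_j\Big\|_\lambda\le Cn^{-\delta/2}\lambda^{-1/2}\|c\| .
\end{equation}

\noindent\textbf{Elimination.} A \emph{form} is a sum $\sum c(i_1,\dots,i_k)G^1_{i_1}\cdots G^k_{i_k}$ with $k\le C$ slots. Each $G^a$ is one of the families $(x_p)$, $(d_j)$, $(\hat y_e)$, and $c$ vanishes unless the indices in the $\hat y$-slots are distinct. The \emph{mass} of the form is $\|c\|_1$. Its \emph{weight} is $\|c\|$, multiplied by $\rho^{-1/2}$ for each $\hat y$-slot and by $\lambda^{-1/2}$ for each other slot. We use two rules. Each replaces a form by boundedly many forms, and multiplies the mass by at most $C$.

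\emph{Rule 1.} Let $S$ be the set of indices in the $\hat y$-slots. In one $x$-slot substitute the identity
\[
x_p=d_p+\sum_{e\notin S}R_{pe}\hat y_e+\sum_{e\in S}n^{m-2}R_{pe}\,d_e .
\]
This multiplies the weight by at most $C$. For the middle sum, use the last bound in \eqref{eq:R} and $\lambda=\rho n^{m-2}$. For the last sum, use Cauchy--Schwarz and $\sum_p(n^{m-2}R_{pe})^2\le C$.

\emph{Rule 2.} In one $d$-slot replace $d_j$ by $D_j(x)$. Split the result by degree, fixing one ordering of each monomial. By \eqref{eq:contract}, applied with the other indices fixed, this multiplies the weight by at most $Cn^{-\delta/2}$. After convolution with $\mu$, the error is at most $Cn^{-\delta q}$ times the mass.

Start from $\sum_eh_e\hat Y_e(x)$, which replaces $\sum_eh_e\hat y_e$ with error at most $Cn^{-\delta q}\|h\|_1$. Its homogeneous parts have mass at most $C\|h\|_1$ and weight at most $C\I(h)^{1/2}$. Apply Rule 1 until no $x$-slot remains. Then treat each form as follows, where the contribution of a form is the $\ell^1$ norm of its convolution with $\mu$.
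\begin{itemize}
\item If it has no $d$-slot, it contributes at most $C\I(h)^{1/2}$ by \eqref{eq:bessel}.
\item If it has at least $q$ $d$-slots, it contributes at most $Cn^{-\delta q}\|h\|_1$, since the $d_j$ are small.
\item Otherwise apply Rule 2 once, remove the $x$-slots again, and repeat.
\end{itemize}
Stop a branch after $\lceil4mq/\delta\rceil$ such rounds. A form that is still unresolved has fewer than $q$ $d$-slots, no $x$-slot, and weight at most $Cn^{-2mq}\I(h)^{1/2}$. Fix its $d$-indices in at most $n^{mq}$ ways, use $\|d_j\|_1\le C$, and apply \eqref{eq:bessel}. Since $\lambda\le n^m$, this form also contributes at most $C\I(h)^{1/2}$.

The number of forms is bounded, so $\|\partial_h\mu\|_1\le C\I(h)^{1/2}+Cn^{-\delta q}\|h\|_1$. Finally, $\|h\|_1\le n^{m/2}\|h\|\le n^m\I(h)^{1/2}$. Taking $q=\lceil m/\delta\rceil$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:flip}]
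For a function $G$ on $(m-1)$-sets, write $G[S]=\sum_{T\supset S}G(T)$. The law of large numbers gives $\se_{m-2}(\chi)\ge cn^{m-2}$ and $\|g_1\|^2\ge cn^{m-1}$ with probability tending to one. The $\psi_j$ are independent and centered, so $\E\,\se_k(\psi)^2\le n^k$, and the same holds with some coordinates removed. By Markov's inequality, with probability at least $3/4$,
\begin{gather*}
|\eta|\le Cn^{-(m-2)/2},\qquad|\se_1(\psi)|\le C\sqrt n,\qquad\sum_j\se_{m-3}(\psi_{-j})^2\le Cn^{m-2},\\
\sum_{|S|=r-1}g_1[S]^2\le Cn^{m-1}\quad(3\le r\le m).
\end{gather*}
Since $\eta\to0$ in probability, also $B/n\to1/12$ in probability. These bounds, with $B\ge n/13$, define the event.

A straight path between the two orientations of a couple would change the variances of the entries of $W$, so we rotate instead. By Theorem~\ref{thm:aux}(b), there are signs $\omega_T$ such that $|(\omega g_1)[S]|\le C$ and $|(\omega g_1^2)[S]|\le C$ for all nonempty $S$. Fix a free couple $(i,i')$ and all other coordinates of $s$. For $0\le t\le\pi$, obtain $\theta(t)$ from \eqref{eq:link} by replacing $\sigma_ig$ with
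\[
g\cos t+\omega g_1\sin t,
\]
and $\sigma_{i'}g$ with the negative of this. The path joins the two orientations and stays in $[\rho/16,\rho/4]^{\mathcal E}$. Its derivative $h$ satisfies
\[
h_{T\cup i}=-h_{T\cup i'}=\rho\epsilon(-g\sin t+\omega g_1\cos t)(T)
\]
for $T$ avoiding $i$ and $i'$, and vanishes elsewhere. So $\M_rh$ is supported on sets that contain exactly one of $i,i'$.

The choice of $\eta$ cancels the leading term of $g[\{j\}]$:
\begin{align*}
g[\{j\}]&=\psi_j\se_{m-2}(\psi_{-j})-\eta\psi_j\se_{m-2}(\chi)-\eta\chi_j\se_1(\psi)\se_{m-3}(\chi_{-j})\\
&=-\psi_j^2\se_{m-3}(\psi_{-j})-\eta\chi_j\se_1(\psi)\se_{m-3}(\chi_{-j}).
\end{align*}
Hence $\sum_jg[\{j\}]^2\le Cn^{m-2}$, and $\|\M_2h\|^2\le C\epsilon^2\rho\lambda$. For $r\ge3$ we have $\sum_{|S|=r-1}\eta^2g_0[S]^2\le Cn^{m+1-r}$, so $\|\M_rh\|^2\le C\epsilon^2\rho^2n^{m-1}$.

It remains to bound $\M_2(h\theta)$. On a pair avoiding $i$ and $i'$, it is $O(\epsilon\rho^2n^{m-3})$. On the other pairs write $h\theta=\rho h/8+h(\theta-\rho/8)$. The first part is controlled by $\M_2h$. The second part equals $\rho^2\epsilon^2\omega g_1^2\cos2t$ on the support of $g_1$, and is $O(\rho^2\epsilon^2|\eta|)$ on the support of $g_0$. Its sum over the hyperedges through a pair is therefore $O(\rho^2\epsilon^2n^{(m-2)/2})$. As $m-1\le2m-4$, we get $\|\M_2(h\theta)\|^2\le C\epsilon^2\rho^2\lambda^2$. Altogether,
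\[
\I(h)\le C\epsilon^2\big\{1+\rho^2n^{m-1}(\lambda^{-2}+\lambda^{-K})\big\}\le C\epsilon^2(1+J).
\]
Apply Lemma~\ref{lem:info} and integrate over $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:range}]
Theorem~\ref{thm:main} covers $\gamma\le\gamma_m$. For $\gamma\ge m-1$, repeat its proof with \eqref{eq:bessel} for $k=1$ in place of Lemma~\ref{lem:info}. That bound holds for every $\rho$, and it gives $\|\partial_h\mu\|_1^2\le C\epsilon^2\rho n^{m-1}\le C\epsilon^2$.

Now let $\lambda=n^{-\beta}$ with $\beta_m<\beta<1$. We condition on $X$. All bounds are uniform in $f$ and $X$.\\

\noindent\textbf{The estimator.} Let $\Lambda=\M_2\Theta$. Apply Lemma~\ref{lem:ls} to the block matrices with $\lceil\sqrt n\rceil$ blocks and values on a grid of mesh $\lambda/n$. By the Lipschitz condition, one of them is within $C\lambda/\sqrt n$ of $\Lambda$ in every entry. This gives an estimator $\hat\Lambda$ with $\|\hat\Lambda-\Lambda\|^2=O_P(n\lambda\log n)$.

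We use a variant of the signed subgraph counts of Bubeck et al.\ (2016). Let $C_T$ indicate that $W_p>0$ for all $p\subset T$. For $S\subset[n]$, put
\[
Z_i(S)=\sum_TC_T\prod_{j\in T}(W_{ij}-\hat\Lambda_{ij}),\qquad\Theta_i(S)=\sum_T\Theta_{T\cup i},
\]
where $T$ ranges over the $(m-1)$-subsets of $S\cap[i-1]$. Fix $\varepsilon>0$. Consider the tensors $\Theta'_e=\rho f'(x'_e)$ with $f'\in\mathrm{SLH}(m,L)$ and $x'\in[0,1]^n$. Call such a tensor \emph{compatible} if, for every $S$, we have $|Z_i(S)-\Theta_i'(S)|\le\varepsilon n\lambda$ for all but $\varepsilon n$ indices $i$. Output a compatible tensor, or zero if there is none.

If $\Theta$ and $\Theta'$ are both compatible, then $|\sum_{e\subset S}(\Theta-\Theta')_e|\le C\varepsilon\rho n^m$ for all $S$. Partition $[n]$ into $O(k^2)$ cells of size $O(n/k)$, on each of which $X_i$ and $x_i'$ vary by at most $1/k$. On a product of $m$ distinct cells, $\Theta-\Theta'$ varies by at most $2L\rho/k$, and its sum is $O(\varepsilon\rho n^m)$ by inclusion--exclusion. Only $O(n^m/k)$ hyperedges meet a cell twice. Thus
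\[
\mathcal L(\Theta')\le\frac{\|\Theta-\Theta'\|_1}{\rho n^m}\le C(1/k+k^{2m}\varepsilon)\qquad\text{for every fixed }k.
\]
The loss is bounded, and we may let $\varepsilon\to0$ slowly. It therefore suffices to show that, for each fixed $\varepsilon$, the true $\Theta$ is compatible with probability tending to one.\\

\noindent\textbf{Exposing the vertices.} Write $A_e=\min(\tilde A_e,1)$, where the $\tilde A_e$ are independent Poisson variables with means $-\log(1-\Theta_e)$, and let $\tilde W=\M_2\tilde A$. Let $\mathcal G_i$ record the multiset of intersections of the hyperedges of $\tilde A$ with $[i]$. For $\tau\subset[i-1]$ with $1\le|\tau|\le m-1$, let $\xi_{\tau,i}$ count the hyperedges with $e\cap[i]=\tau\cup i$. Let $\alpha_{\tau,i}$ be its mean, and put $\alpha^+_{\tau,i}=\sum_{l\ge i}\alpha_{\tau,l}$.

Given $\mathcal G_{i-1}$, the $\xi_{\tau,i}$ are independent over $\tau$. They are binomial, with $\sum_{l\ge i}\xi_{\tau,l}$ trials and success probability $\alpha_{\tau,i}/\alpha^+_{\tau,i}$, where $0/0=0$. Let $\pi_{\tau,i}$ be the conditional mean, and $\bar\xi_{\tau,i}=\xi_{\tau,i}-\pi_{\tau,i}$. The $\pi_{\tau,i}$ are also independent over $\tau$, with variances $\alpha_{\tau,i}^2/\alpha^+_{\tau,i}$. Since $\alpha_{\tau,i}\le\bar\alpha_\tau:=2\rho n^{m-1-|\tau|}$,
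\begin{equation}\label{eq:pi}
\sum_\tau\sum_i\frac{\alpha_{\tau,i}^2}{\alpha^+_{\tau,i}}\le\sum_\tau\int_0^{n\bar\alpha_\tau}\min(1,\bar\alpha_\tau/x)\,dx\le Cn\lambda\log n .
\end{equation}
For $j<i$ we have $\tilde W_{ij}=\sum_{\tau\ni j}\xi_{\tau,i}$. Write
\[
W_{ij}-\hat\Lambda_{ij}=\bar W_{ij}+\zeta_{ij},\qquad\bar W_{ij}=\sum_{\tau\ni j}\bar\xi_{\tau,i}.
\]
We have $\E\|\tilde W-W\|^2\le Cn^2\rho\lambda\le Cn\lambda$. Together with \eqref{eq:pi} and the bound on $\hat\Lambda$, this gives $\|\zeta\|^2=O_P(n\lambda\log n)$. So $\sum_j\zeta_{ij}^2\le\lambda\log^2n$ for all but $o_P(n)$ indices $i$.

Expanding in $\zeta$, with $T$ ranging as before, we get
\begin{equation}\label{eq:expand}
Z_i(S)=\sum_T\bar\xi_{T,i}^{\,m-1}+\sum_DY_D\prod_{j\in D}\zeta_{ij},\qquad Y_D=\sum_{T\supset D}C_T\sum_{(\tau_j)}\prod_{j\in T\setminus D}\bar\xi_{\tau_j,i}.
\end{equation}
Here $\tau_j\ni j$, and for $D=\emptyset$ we omit the term with all $\tau_j=T$. The omitted terms form the first sum, because $\bar\xi_{T,i}=0$ when $C_T=0$. Put $G_i(S)=\sum_D\lambda^{|D|}Y_D^2$, which is $\mathcal G_i$-measurable.\\

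\noindent\textbf{Control of $G_i(S)$.} Expand $\E[G_i(S)\mid\mathcal G_{i-1}]$ over $D,T,T'$ and the sets $\tau$. The $C_T$ are $\mathcal G_{i-1}$-measurable, so a term vanishes unless each $\tau$ in it occurs at least twice. In the remaining terms, bound absolute centered moments by constants times uncentered moments, and drop the restriction to $S$. This gives a $\mathcal G_{i-1}$-measurable upper bound $V_i$ that does not depend on $S$. We claim that, for some $\delta>0$,
\begin{equation}\label{eq:V}
\E V_i\le Cn^{-3\delta}(n\lambda)^2 .
\end{equation}

Let $H$ be the union of the cliques on $T\cup i$ and $T'\cup i$. Bound $C_TC_{T'}$ by the product of $\tilde W_p$ over the pairs inside $T$ or $T'$. Then $\E V_i$ is bounded by an expected number of ways to cover edges of $H$ by hyperedges. Call the intersection of a covering hyperedge with the vertex set of $H$ its \emph{footprint}. By the Poisson moment formula, each covering hyperedge with a footprint of size $s$ contributes a factor at most $C\lambda n^{2-s}$. Regard the factor $\lambda^{|D|}$ as coming from additional footprints $\{i,j\}$, $j\in D$.

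The footprints then cover all edges of $H$. Moreover, each vertex of $T\triangle T'$ lies in a footprint through $i$ of size at least $3$, since its $\tau$ occurs twice. There are boundedly many covering patterns, and each contributes $O(n^E)$, where
\[
E=|T\cup T'|-\sum(s-2+\beta)
\]
and the sum runs over the footprints. We must show that $E<2(1-\beta)$.

First let $\beta\le2/(m+1)$. Put $\Phi(s)=(s-2)(1-\beta(s+1)/2)$, which is nonnegative for $2\le s\le m$. The condition $\beta>\beta_m$ says that $\Phi(m)<1-\beta$. Let $r=|T\cap T'|+1$, and let $w\geq0$ be $\sum\binom s2$ minus the number of edges of $H$. Since $s-2+\beta=\beta\binom s2+\Phi(s)$,
\[
E=1-\beta+2\Phi(m)-\Phi(r)-\sum\Phi(s)-\beta w .
\]

Suppose that $r\ge2$. A footprint through $i$ of size $s\ge3$ contains at most $2(s-2)$ of the $2(m-r)$ vertices of $T\triangle T'$. Hence $\sum(s-2)\ge m-r$. As $\Phi(s)\ge\frac{s-2}{m-2}\Phi(m)$ for $2\le s\le m$, we get $\Phi(r)+\sum\Phi(s)\ge\Phi(m)$. So $E\le1-\beta+\Phi(m)<2(1-\beta)$.

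Suppose that $r=1$, so that $D=\emptyset$. We need $\sum\Phi(s)+\beta w>2\Phi(m)$. Give each footprint the credit $\Phi(s)$, plus $\beta$ for each non-edge of $H$ that it contains. The total credit is at most $\sum\Phi(s)+\beta w$. Put $a=1-\beta m/2$, so that $(m-1)a=1-\beta+\Phi(m)>2\Phi(m)$.

A footprint through $i$ of size $s\ge3$, other than $T\cup i$ and $T'\cup i$, has credit at least $(s-2)a\ge(s-1)a/2$. For $s<m$ this follows from the formula for $\Phi$. For $s=m$ it holds because the footprint contains at least $m-2$ non-edges. Share the credit of each footprint through $i$ equally among its other vertices. Then $T$ receives at least $\Phi(m)$ if $T\cup i$ is a footprint, and at least $(m-1)a/2>\Phi(m)$ otherwise. The same holds for $T'$. This proves the inequality unless both cliques are footprints. In that case the omission in \eqref{eq:expand} forces a further footprint, so $w>0$ and the inequality holds again.

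Finally, for each pattern, $E-2(1-\beta)$ is affine in $\beta$. It is negative at $\beta=2/(m+1)$. At $\beta=1$ it equals $|T\cup T'|-\sum(s-1)$, which is at most zero because the footprints connect $H$. So it is negative for $2/(m+1)<\beta<1$ as well. This proves \eqref{eq:V}.\\

\noindent\textbf{Conclusion.} By \eqref{eq:V}, $V_i\le n^{-2\delta}(n\lambda)^2$ for all but $o_P(n)$ indices. Call $i$ \emph{bad} for $S$ if this bound holds but $G_i(S)>n^{-\delta}(n\lambda)^2$. Given $\mathcal G_{i-1}$, this has probability at most $n^{-\delta}$. The probability that some $S$ has $\varepsilon n/2$ bad indices is therefore at most $4^nn^{-\delta\varepsilon n/2}\to0$. For the remaining indices, Cauchy--Schwarz bounds the second sum in \eqref{eq:expand} by $m(\log n)^mG_i(S)^{1/2}=o(n\lambda)$.

For the first sum, consider separately the cases $\xi_{T,i}=0$, $\xi_{T,i}=1$ and $\xi_{T,i}\geq2$. This gives
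\[
|\bar\xi_{T,i}^{\,m-1}-A_{T\cup i}|\le C\big(\xi_{T,i}^{m-1}\mathbf 1\{\xi_{T,i}\ge2\}+\xi_{T,i}\pi_{T,i}+\pi_{T,i}^{m-1}\big).
\]
Since $\alpha^+_{T,i}\le C$, the mean of the right side is at most $C(\rho^2+\alpha_{T,i}^2/\alpha^+_{T,i})$. By \eqref{eq:pi}, these means sum to $o(n^2\lambda)$ over all $T$ and $i$. Bernstein's inequality and a union bound over the $4^n$ choices of $S$ and of signs give
\[
\max_S\sum_i\Big|\sum_TA_{T\cup i}-\Theta_i(S)\Big|=O_P(\sqrt{n^3\lambda}+n)=o_P(n^2\lambda).
\]
These errors exceed $\varepsilon n\lambda/2$ for only $o_P(n)$ indices, uniformly in $S$. So $\Theta$ is compatible with probability tending to one.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:block}]
Given the labels, $\Lambda=\M_2\Theta$ is a block matrix whose values $\Gamma_{ab}$ depend only on the block sizes. For $a\ne b$, choose a label $l$ such that $F=Q_{a,l,\cdot}-Q_{b,l,\cdot}$ is not identically zero. If the vertices $1,2,3$ have labels $a,b,l$, then
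\[
\Gamma_{al}-\Gamma_{bl}=\rho\sum_{T\subset\{4,\dots,n\},\ |T|=m-2}F(z(T)),
\]
because the hyperedges containing both $1$ and $2$ cancel. Put $\varepsilon_n=(n\rho)^{-1/4}$. By Theorem~\ref{thm:aux}(c), this difference is at least $\varepsilon_n\rho n^{(m-2)/2}$ in absolute value, with conditional probability tending to one. Given typical block sizes, the condition on the vertices $1,2,3$ has probability bounded below. So the same bound holds unconditionally.

Apply Lemma~\ref{lem:ls} to the matrices with $k$ blocks and values on a grid of mesh $\lambda n^{-m}$. It gives $\|\hat\Lambda-\Lambda\|^2\le Cn\lambda$ with probability tending to one. Suppose that a fitted block contains $\alpha n$ vertices of each of the labels $a$ and $b$. Pair these vertices, and compare their entries in the columns with label $l$. This gives $\|\hat\Lambda-\Lambda\|^2\ge c\alpha n^2\varepsilon_n^2\rho\lambda$, so $\alpha\le C(n\rho)^{-1/2}$. Thus each of the $k$ fitted blocks has one label up to $o(n)$ vertices. All $k$ true blocks have linear size, and the claim follows.
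\end{proof}

\section{Auxiliary Results}

The first result is the usual least squares bound, as in Gao et al.\ (2015).

\begin{lemma}\label{lem:ls}
Fix $\Theta\in[0,\rho]^{\mathcal E}$ and a finite set $\mathcal B\subset[0,\lambda]^{\mathcal P}$. Let $\Lambda=\M_2\Theta$, and let $\hat\Lambda$ minimize $\|W-B\|$ over $B\in\mathcal B$. With probability at least $1-\exp(-n)$,
\[
\|\hat\Lambda-\Lambda\|^2\le C\min_{B\in\mathcal B}\|B-\Lambda\|^2+C\lambda(n+\log|\mathcal B|).
\]
\end{lemma}
\begin{proof}
Let $B_*$ attain the minimum. Then $\|\hat\Lambda-\Lambda\|^2\le\|B_*-\Lambda\|^2+2\langle W-\Lambda,\hat\Lambda-B_*\rangle$. For fixed $B$, the product $\langle W-\Lambda,B-B_*\rangle$ is a sum over $e$ of independent centered terms. They are bounded by $K\lambda$ and have total variance at most $K\lambda\|B-B_*\|^2$. Put $x=n+\log|\mathcal B|$. Bernstein's inequality and a union bound show that the product is at most $C(\|B-B_*\|\sqrt{\lambda x}+\lambda x)$ for all $B$. Rearranging gives the result.
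\end{proof}

\begin{thm}[Classical Results]\label{thm:aux}\leavevmode
\begin{enumerate}
\item[(a)] (Negative association; Joag-Dev and Proschan, 1983.) Color the elements of a finite set independently, with color classes $\Omega_a$. If the set functions $F_a$ are nonnegative and nonincreasing, then $\E\prod_aF_a(\Omega_a)\le\prod_a\E F_a(\Omega_a)$.
\item[(b)] (Beck and Fiala, 1981.) For finitely many vectors $v_T$ with $\|v_T\|_1\le1$, there are signs $\omega_T$ with $\|\sum_T\omega_Tv_T\|_\infty\le2$.
\item[(c)] (Rubin and Vitale, 1980.) Let $z(1),z(2),\dots$ be independent and identically distributed with full support on a finite set. Let $F\ne0$ be a symmetric function of $d$ labels, and let $r\in\{0,\dots,d\}$ be the order of its first nonzero Hoeffding component. Then $n^{r/2-d}\sum_{T\subset[n],|T|=d}F(z(T))$ converges in law to a nonzero polynomial of independent standard Gaussians. In particular, the limit is almost surely nonzero.
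\end{enumerate}
\end{thm}

\end{document}
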